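Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# ON THE THEOREMS OF KANTOROVICH AND MYSOVSKIKH FOR ITERATIVE METHODS WITH MINIMAL RESIDUALS

**Abstract.** Suppose that an operator has a self-adjoint Lipschitz derivative which is positive definite at the initial point. We prove that the method with minimal residuals and the method of steepest descent then converge under Kantorovich's condition for Newton's method, $M^2B\delta_0\le 1/2$. The condition number does not enter, and the constant is best possible. For an arbitrary operator with an invertible Lipschitz derivative, we replace each linear solve in Newton's method by any positive number of conjugate gradient iterations on the normal equations. We prove that Mysovskikh's theorem and the sharp radius of convergence $2/(3MB)$ remain valid.

**1.** We study the equation

$$P(x)=0 \tag{1}$$

in a real Hilbert space $H$. The closed ball with center $x$ and radius $r$ is denoted by $S(x,r)$. The operator $P$ is continuously differentiable near the ball named in each theorem, and on that ball

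$$\|P'(x)-P'(y)\|\le B\|x-y\|. \tag{2}$$

Write $P_n=P(x_n)$ and $P_n'=P'(x_n)$. Extending the linear method of Krasnosel'skii and Krein (²), Kivistik (¹) introduced the processes

$$x_{n+1}=x_n-\frac{(P_n'P_n,P_n)}{\|P_n'P_n\|^2}\,P_n, \tag{3}$$

$$x_{n+1}=x_n-\frac{\|P_n'^*P_n\|^2}{\|P_n'P_n'^*P_n\|^2}\,P_n'^*P_n. \tag{4}$$

We also consider the method of steepest descent (³),

$$x_{n+1}=x_n-\frac{\|P_n\|^2}{(P_n'P_n,P_n)}\,P_n. \tag{5}$$

None of these methods solves a linear equation or uses a line search. The question is how much better an initial approximation they need than Newton's method.

Let $\delta_0$, $M$, $A$ be bounds for $\|P(x_0)\|$, $\|P'^{-1}\|$, $\|P'\|$, and put $a_0=M^2B\delta_0$, $b=M^2A^2$. Newton's method converges in each of the following cases:

- $M$ is known at $x_0$ and $a_0\le1/2$ (Kantorovich; see (⁴));
- $M$ is known throughout a ball and $a_0<2$ (Mysovskikh; see (⁴));
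- $M$ is known at a solution $x^*$ and $\|x_0-x^*\|<2/(3MB)$ (⁵, ⁶).

The explicit conditions in (¹) are $a_0b\le1/9$ for method (3) in the first case, with $M^{-1}$ a constant of positive definiteness, and $a_0<4/(b+1)$ for method (4) in the second. The conditions of Evkhuta and Zabreiko (⁷) also deteriorate as $b$ grows. Those for inexact Newton methods (⁸, ⁹, ¹⁰) deteriorate as the relative residual of the linear equation approaches 1, which for (3) and (4) can happen when $b$ is large.

We show that this loss can be avoided. Theorem 4 gives Kantorovich's constant for methods (3) and (5) when $P'$ is self-adjoint. Theorems 2 and 3 give the other two constants for method (4) without self-adjointness. They also cover the methods with any number of inner iterations that lie between (4) and Newton's method.

The closest arguments known to us are those of Scherzer (¹¹) for method (4) and of Hanke (¹²) for inner conjugate gradient iterations. Both prove that the error decreases under a tangential cone condition. Hanke stops the inner iteration while its residual is still large compared with the linearization error. We impose no stopping rule.

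**2.** Let $T$ be a bounded self-adjoint operator with $T\ge\mu I$, $\mu>0$, and let $\nu\in H$. For integers $k\ge0$ and $\alpha\ge0$, let $s_k^\alpha$ be the element that minimizes

$$(T^\alpha(\nu-s),\nu-s)\quad\text{over}\quad s\in K_k=\operatorname{span}(T\nu,\dots,T^k\nu),\qquad K_0=\{0\}.$$

The next theorem says that $s_k^\alpha$ approximates *every* element $z$ with an error bounded by a convex combination of the usual bounds for $0$ and for $\nu$.

**Theorem 1.** *Let $s=s_k^\alpha$, $k\ge1$. There is a number $\tau$ with $\mu/\|T\|\le\tau\le1$ such that*

$$\|z-s\|^2\le(1-\tau)\|z\|^2+\frac{\tau}{\mu}\,(T(z-\nu),z-\nu)\qquad\text{for all } z\in H. \tag{6}$$

For $z=\nu$ and $\alpha=1$, the decrease of the error is due to Hestenes and Stiefel (¹³), as is the connection with Gauss quadrature. The passage from $\alpha$ to $\alpha+1$ below is the known residual smoothing (¹⁴).

**Proof.** By scaling, assume $\mu=1$. If $\nu\in K_k$, then $s=\nu$ and we take $\tau=1$. Otherwise $\nu,T\nu,\dots,T^k\nu$ are linearly independent. Let $d\omega=\lambda\,d(E_\lambda\nu,\nu)$, where $E_\lambda$ is the spectral resolution of $T$.

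We have $\nu-s=p(T)\nu$, where $p(0)=1$ and $p$ is the orthogonal polynomial of degree $k$ for the measure $\lambda^\alpha d\omega$. Its zeros $\theta_i$ lie in $(1,\|T\|)$. Put $\tau=1-p(1)=1-\prod(1-1/\theta_i)$. Then

$$1/\|T\|\le1/\theta_i\le\tau<1. \tag{7}$$

Inequality (6) is equivalent to $D(z)\ge0$, where

$$D(z)=2(s,z)-\|s\|^2-\tau\|z\|^2+\tau(T(z-\nu),z-\nu).$$

First let $\alpha=0$. Define polynomials $\pi$ and $\chi$ by $p=1-\lambda\pi$ and $\tau-\pi=(\lambda-1)\chi$. Put $w=\tau^{-1}\chi(T)T\nu$. Completing the square gives

$$D(z)=\tau((T-I)(z-w),z-w)+\int\Phi\,d\omega,\qquad \Phi=\tau-\lambda\pi^2-\tau^{-1}\lambda(\lambda-1)\chi^2 .$$

The first term is nonnegative. Since $\deg\Phi\le2k-1$, Gauss quadrature expresses the integral as a combination of the values $\Phi(\theta_i)$ with positive weights. From $\pi(\theta_i)=1/\theta_i$ and (7) we obtain

$$\Phi(\theta_i)=\frac{1-\tau}{\tau}\cdot\frac{\tau-1/\theta_i}{\theta_i-1}\ge0 .$$

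Thus $D\ge0$ for $\alpha=0$.

Now pass from $\alpha$ to $\alpha+1$. The errors $e_j=\nu-s_j^\alpha$, $0\le j\le k$, are nonzero. For $i<j$ we have $Te_i\in K_j$, and hence $(T^{\alpha+1}e_i,e_j)=0$. The $e_j$ therefore span the affine space $\nu+K_k$, and

$$\nu-s_k^{\alpha+1}=\sum_{j=0}^k c_je_j,\qquad \sum c_j=1,$$

with $c_j>0$ proportional to $(T^{\alpha+1}e_j,e_j)^{-1}$. The corresponding polynomials $p$, and so the numbers $\tau$, combine with the same weights. The function $D$ is concave in $(s,\tau)$ and vanishes for $j=0$. Induction on $\alpha$ completes the proof. ∎

**3.** At the point $x_n$ put $\nu=P_n'^{-1}P_n$, and choose one of two operators:

a) $T=P_n'^*P_n'$;

b) $T=P_n'$, provided that $P_n'$ is self-adjoint and positive definite.

We call $x_{n+1}=x_n-s_k^\alpha$ a *truncated Newton step*. The numbers $k\ge1$ and $\alpha$, and the choice of $T$, may vary arbitrarily with $n$.

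In case a), $\alpha=1$ gives conjugate gradients for the normal equations (CGLS, LSQR), and $\alpha=0$ gives the method with minimal errors. In case b), $\alpha=1$ gives conjugate gradients and $\alpha=2$ gives MINRES. None of these requires knowledge of $\nu$. For $k=1$ they include methods (3), (4) and (5).

Theorem 1 with $z=x_n-x^*$ gives, in both cases,

$$\|x_{n+1}-x^*\|^2\le(1-\tau_n)\|x_n-x^*\|^2+\tau_nM^2\|P_n-P_n'(x_n-x^*)\|^2, \tag{8}$$

whenever $\|P_n'^{-1}\|\le M$ and $\|P_n'\|\le A$. Here $1/b\le\tau_n\le1$.

Suppose that $P(x^*)=0$ and $\|x_0-x^*\|\le r$. Suppose also that (2) and the bounds $M$, $A$ hold on $S(x^*,r)$, and that $q=MBr/2<1$. The last norm in (8) is at most $\frac12B\|x_n-x^*\|^2$. By induction the iterates remain in $S(x^*,r)$, and

$$\|x_n-x^*\|\le r\Bigl(1-\frac{1-q^2}{b}\Bigr)^{n/2}. \tag{9}$$

A finite $A$ always exists by (2). It affects only the rate.

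**Theorem 2.** *Assume that:*

*1°. $\|P(x_0)\|\le\delta_0$.*

*2°. On $S(x_0,2M\delta_0)$, condition (2) holds and $P'(x)$ is invertible with $\|P'(x)^{-1}\|\le M$.*

*3°. $a_0=M^2B\delta_0<2$.*

*Then equation (1) has a solution $x^*\in S(x_0,M\delta_0)$. Every sequence of truncated Newton steps from $x_0$ converges to it, and (9) holds with $r=M\delta_0$, $q=a_0/2$.*

**Proof.** The right-hand side of the problem $\dot x=-P'(x)^{-1}P(x_0)$, $x(0)=x_0$, is Lipschitz and has norm at most $M\delta_0$. Its solution exists on $[0,1]$ and satisfies $P(x(t))=(1-t)P(x_0)$. Put $x^*=x(1)$. Since $S(x^*,M\delta_0)\subset S(x_0,2M\delta_0)$, estimate (9) applies. ∎

**Theorem 3.** *Assume that:*

*1°. $P(x^*)=0$, and $P'(x^*)$ is invertible with $\|P'(x^*)^{-1}\|\le M$.*

*2°. Condition (2) holds on $S(x^*,r)$, where $r<2/(3MB)$.*

*Then every sequence of truncated Newton steps from a point of $S(x^*,r)$ converges at least linearly to $x^*$. There is no choice of $k$ and $\alpha$ for which the constant $2/3$ can be increased.*

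**Proof.** On $S(x^*,r)$ we have $\|P'(x)^{-1}\|\le M/(1-MBr)$. Hence (9) applies with this bound and $q=MBr/(2-2MBr)<1$. In dimension one every truncated step is a Newton step. For $\phi(x)=x-x|x|/2$ we have $M=B=1$, and Newton's method cycles between $\pm2/3$. ∎

A fixed bound $\vartheta>0$ on the relative residual cannot replace the Krylov structure here. Take $P(x)=(\phi(x_1),\Lambda x_2)$ with $\Lambda\ge1$, and start at $(0,r)$. The point $(2/3,0)$ of the cycle is an admissible next iterate as soon as $r\ge2/(3\vartheta\Lambda)$.

**4.** We turn to Kantorovich's hypotheses, in which $M$ is known only at $x_0$. The derivative may now degenerate close to the solution, so a decrease of $\|x_n-x^*\|$ is no longer enough.

**Theorem 4.** *Assume that:*

*1°. $\|P(x_0)\|\le\delta_0$.*

*2°. $(P'(x_0)h,h)\ge M^{-1}\|h\|^2$ for all $h\in H$.*

*3°. On $S(x_0,2M\delta_0)$, condition (2) holds and $P'(x)$ is self-adjoint.*

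*4°. $a_0=M^2B\delta_0\le1/2$.*

*Then equation (1) has exactly one solution $x^*$ in $S(x_0,2M\delta_0)$. The sequences (3) and (5) are well defined, remain in this ball, and converge to $x^*$. The constant $1/2$ cannot be increased.*

A sequence is stopped if $P_n=0$. The proof uses a set, defined through the potential of $P$, which each step maps strictly into itself.

**Lemma.** *Let $f$ be a twice continuously differentiable functional on $S(0,1)$ with*

$$f(0)=0,\qquad f''(0)\ge I,\qquad \|f''(x)-f''(y)\|\le\|x-y\|,\qquad f\ge-\tfrac16 .$$

*Put $W(x)=\frac13\|x\|^3-\frac12\|x\|^2-f(x)$. Suppose that $\|x\|<1$, $W(x)\ge0$, and $f'(x)=-\delta v$ with $\delta>0$, $\|v\|=1$. Put $\rho=(f''(x)v,v)$. Then*

$$\|x+sv\|<1\quad\text{and}\quad W(x+sv)>0\qquad\text{for } 0<s\le\delta/\rho .$$

*Moreover, for each $\varepsilon>0$ there is $\kappa>0$, depending only on $\varepsilon$, such that $W(x+sv)\ge\kappa$ for $\varepsilon\le s\le\delta/\rho$.*

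**Proof.** On the unit sphere $W\le0$. It therefore suffices to estimate $W(x+sv)$ when $\|x+sv\|\le1$, since positivity then shows that the segment never reaches the sphere.

Write $x=te$ with $\|e\|=1$, $t\ge0$, and put

$$\mu=1-t,\qquad \gamma=(e,v),\qquad g=\max(0,-\gamma).$$

The functions

$$\sigma(\theta)=(f''(\theta e)e,e)-(1-\theta),\qquad u(\theta)=(f''(\theta e)v,v)-(1-\theta)$$

are nonnegative and nondecreasing. Put $u=u(t)=\rho-\mu$ and $J=\int_0^t\theta\sigma(\theta)\,d\theta\ge0$. Integration by parts gives

$$W(x)=J+t\gamma\delta\ge0. \tag{10}$$

We next use the symmetry of the third derivative. Restrict $f$ to the span of $e$ and $v$, and suppose first that the restriction is smooth. The trilinear form $G=-f'''(\theta e)$ is symmetric and has norm at most 1. Write $\gamma=\cos2\varphi$ with $0\le\varphi\le\pi/2$. Then

$$G(e,e,e)+3G(e,v,v)=\tfrac12\bigl[G(e+v)^3+G(e-v)^3\bigr]\le4(\cos^3\varphi+\sin^3\varphi).$$

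With $w=\cos\varphi+\sin\varphi\in[1,\sqrt2]$ we have $1-\gamma^2=(w^2-1)^2$, and so

$$\sigma'+3u'\ge2(w-1)^2(w+2)=\frac{2(w+2)}{(w+1)^2}(1-\gamma^2)\ge\tfrac76(1-\gamma^2).$$

Hence $\sigma(\theta)+3u(\theta)\ge\frac76(1-\gamma^2)\theta$. Mollification in the span of $e,v$ extends this inequality to the general case. Multiply it by $\theta$, use $u(\theta)\le u$, and integrate:

$$6J+9ut^2\ge\tfrac73(1-\gamma^2)t^3. \tag{11}$$

The point $x+\mu v$ lies in $S(0,1)$. Since $W(x)\ge0$, Taylor's formula gives

$$0\le f(x+\mu v)+\tfrac16\le\tfrac16\mu^2(\mu+3t)-\delta\mu+\tfrac12\rho\mu^2+\tfrac16\mu^3 .$$

As $\rho\ge\mu$, it follows that

$$\rho s\le\delta\le\mu\bigl(\tfrac12\rho+\tfrac13\mu+\tfrac12t\bigr),\qquad s\le\tfrac56\mu+\tfrac12t. \tag{12}$$

Put $t_1=\|x+sv\|=(t^2+2ts\gamma+s^2)^{1/2}$ and $N=(t_1-t)^2(t+2t_1)$. We have the identity

$$\tfrac13(t_1^3-t^3)-\tfrac12(t_1^2-t^2)=\tfrac16N-\tfrac12\mu(t_1^2-t^2).$$

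Combining it with Taylor's formula along the step, we find

$$W(x+sv)\ge X-\tfrac16s^2E,\qquad E=s-N/s^2. \tag{13}$$

Here, with $\eta=\delta-\mu s\ge us$,

$$X=W(x)-\mu ts\gamma+s\eta-\tfrac12us^2=J+\eta(s+t\gamma)-\tfrac12us^2. \tag{14}$$

Using the first expression for $\gamma<0$ and the second for $\gamma\ge0$, we get

$$X\ge\tfrac12us^2+\mu tsg. \tag{15}$$

We claim that (10)–(12) make the right-hand side of (13) positive. For $t=0$ this is clear, because $N=2s^3$. For $t>0$ the relations are homogeneous if $t,\mu,u,\rho,s$ have degree 1, $\delta$ has degree 2, and $J$ has degree 3. We no longer use $\mu+t=1$, and normalize to $t=1$.

Suppose, to the contrary, that $X\le s^2E/6$. By (15) and (12),

$$3u+6\mu g/s\le E,\qquad \mu\ge\tfrac35(2s-1). \tag{16}$$

In particular $E\ge0$. The quantity $N=2t_1^3-3t_1^2+1$ is a convex function of $t_1^2$. Its tangent at $t_1=1+\beta$ gives $N\ge3\beta(s^2+2s\gamma)-3\beta^2-\beta^3$. Taking $\beta=0$, $s/3$, $s/2$, we obtain

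$$E\le s,\qquad E\le\tfrac13+\tfrac1{27}s-2\gamma,\qquad E\le\tfrac34-\tfrac38s-3\gamma. \tag{17}$$

If $s>2$, then $E<3g$, whereas (16) gives $E\ge5.4g$. Thus $s\le2$, and the middle inequality in (17) gives $\gamma<1/4$.

Assume first that $g\le s/2$. Then $X\ge J$ by (14), so (11) and (16) imply

$$\tfrac73(1-\gamma^2)\le R,\qquad R=(s^2+3)E-18\mu g/s. \tag{18}$$

There are three ranges of $s$.

a) Let $3/2\le s\le2$. Then $6\mu/s\ge4.8$ and $E\le\frac3{16}+3g$, so (16) gives $g\le5/48$. Hence $R\le\frac{21}{16}+6.6g\le2$. But $|\gamma|<1/4$, so the left-hand side of (18) exceeds $35/16$.

b) Let $1\le s\le3/2$. Then $6\mu/s\ge3.6$ and $E\le\frac7{18}+2g$, so $g<1/4$. Hence $R\le\frac{21}4\bigl(\frac7{18}+2g\bigr)-10.8g\le\frac{49}{24}$. The left-hand side again exceeds $35/16$.

c) Let $s\le1$. Then $|\gamma|\le1/2$, and the left-hand side is at least $7/4$. If $s\le1/2$, then $R\le13/8$. If $E\le10/27$, then $R\le40/27$. In the remaining case $10/27<E\le s$ and $2g\ge E-10/27$, so

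$$R\le(s^2+3)E-\frac{9\mu}{s}\Bigl(E-\frac{10}{27}\Bigr).$$

This bound is affine in $E$. At $E=10/27$ it is at most $40/27$. At $E=s$ we use (16) and the inequality $s^3\le\frac74s-\frac34$ on $[\frac12,1]$. The bound is then at most

$$s^3-7.8s+9.4-2/s\le8.65-6.05s-2/s\le8.65-2\sqrt{12.1}<1.7 .$$

Thus (18) fails in all three ranges.

Assume now that $g>s/2$, so that $t_1<1$. From (16) and $E\le s$ we get $\rho\le s/3$. Then (12) gives $s\le9/13$ and $\delta\le9\mu/13$. By (10) and (14), $X\ge J-g(\delta-\mu s)$. Consequently

$$6J\le s^2E+6\mu g\bigl(\tfrac9{13}-s\bigr)\le s^2E+\mu g/s .$$

With (11) and (16) this gives

$$\tfrac73(1-g^2)\le(s^2+3)E-17\mu g/s\le(s^2+3)E-8\mu .$$

For $t_1\le1$ we have $N\ge\frac34(1-t_1^2)^2$, that is, $E\le s-3(g-s/2)^2$. Therefore

$$\tfrac73(1-g^2)+9(g-s/2)^2\le s^3+3s-8\mu\le\tfrac{13}8 ,$$

where the last step uses (16) when $s>1/2$. Since $g^2\le3(g-s/2)^2+\frac38s^2$, the left-hand side is at least $\frac73-\frac78s^2>1.9$. This contradiction proves the claim.

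It remains to obtain $\kappa$. Return to $\mu+t=1$ and let $s\ge\varepsilon$. By (12), $s\le5/6$. If $u\ge1$, then (13) and (15) give $W(x+sv)\ge\varepsilon^2/3$. If $u\le1$, then $\delta$ is bounded by (12), and $J$ is bounded by (10), since $W\le1/6$. The tuples $(t,\gamma,s,u,\delta,J)$ with $0\le t\le1$ that obey these bounds and (10)–(12) form a compact set. The right-hand side of (13) is continuous on this set, and the argument above shows that it is positive at every point. It therefore has a positive minimum. ∎

**Proof of Theorem 4.** We may assume $P(x_0)\ne0$. Replace $P(x)$ by $P(x_0+2M\delta_0x)/(2\delta_0)$. Methods (3) and (5) are invariant under this change. Now $x_0=0$, $\|P(0)\|\le1/2$, $P'(0)\ge I$, and (2) holds on $S(0,1)$ with $B=1$.

By 3°, $P=f'$ for a functional with $f(0)=0$. Moreover,

$$f''(x)\ge(1-\|x\|)I,\qquad f(x)\ge-\tfrac12\|x\|+\tfrac12\|x\|^2-\tfrac16\|x\|^3\ge-\tfrac16 .$$

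Thus $f$ is strictly convex on $S(0,1)$. It has a unique minimizer $x^*=de$ there, with $\|e\|=1$ and $0<d\le1$, and no other point of the ball can solve (1). The function

$$\Theta(a)=\tfrac16(1-a)^3-f(ae)+f(x^*)$$

is concave on $[0,d]$ and nonnegative at both ends. Hence $\Theta\ge0$ on $[0,d]$.

If $d=1$, then $\Theta(1)=0$ and $\Theta'(1)=-(P(e),e)\ge0$, so $\Theta\equiv0$. Then $(P'(ae)e,e)=1-a$, which forces $P'(ae)e=(1-a)e$. At a minimizer on the sphere $P(e)$ is parallel to $e$, and $\Theta'(1)=0$ gives $P(e)=0$. Therefore $P(ae)=-\frac12(1-a)^2e$. Both methods produce $x_n=(1-2^{-n})e\to x^*$.

Let $d<1$, so that $P(x^*)=0$. We slide the center of the ball from $0$ to $x^*$, as in the sweeping method for differential inequalities. For $0\le a\le d$ put

$$W_a(x)=f(ae)-f(x)-\tfrac12(1-a)\|x-ae\|^2+\tfrac13\|x-ae\|^3,$$

$$\Omega_a=\{x:\ \|x-ae\|<1-a,\ W_a(x)\ge0\}.$$

Since $\Theta(a)\ge0$, the functional

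$$y\mapsto(1-a)^{-3}\bigl[f(ae+(1-a)y)-f(ae)\bigr]$$

satisfies the hypotheses of the lemma. The step of (5) has length $\delta/\rho$. By the Cauchy–Schwarz inequality, the step of (3) is no longer. Both methods therefore map each $\Omega_a$ into itself. As $x_0\in\Omega_0$, they are well defined and remain in the open unit ball.

Suppose that $\inf\|P_n\|>0$. The step lengths are at least $\|P_n\|/\|P_n'\|$, so they are bounded away from zero. By the lemma there is $\kappa>0$ such that

$$x_n\in\Omega_a\quad\text{implies}\quad W_a(x_{n+1})\ge(1-d)^3\kappa .$$

The function $W_a(x)$ is Lipschitz in $a$, uniformly for $x\in S(0,1)$. Hence there is $c>0$, independent of $n$ and $a$, such that $W_{a'}(x_{n+1})>0$ for $a\le a'\le\min(a+c,d)$. Since $W_{a'}\le0$ on the sphere $\|x-a'e\|=1-a'$, this sphere does not cross $x_{n+1}$ as $a'$ increases. Thus $x_{n+1}\in\Omega_{\min(a+c,d)}$.

After finitely many steps we obtain an iterate in $\Omega_d$ at which $W_d>0$. This is impossible, because $f\ge f(x^*)$ gives $W_d\le0$ on $S(x^*,1-d)$. Hence $\inf\|P_n\|=0$.

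Integrating $f''$ along the segment from $x^*$ to $x_n$ gives $\|P_n\|\ge\frac12(1-d)\|x_n-x^*\|$. Some iterate therefore satisfies $\|x_n-x^*\|<\frac23(1-d)$, and convergence follows from Theorem 3.

Finally, for $a_0>1/2$ the scalar equation $\frac12Bx^2+M^{-1}x+\delta_0=0$ satisfies 1°–3° at $x_0=0$ and has no solution. ∎

**5.** For general operators and arbitrary numbers of inner iterations, we obtain a theorem of Kantorovich type with a smaller constant. It too is independent of the condition number.

**Theorem 5.** *Assume that:*

*1°. $P'(x_0)$ is invertible, $\|P'(x_0)^{-1}\|\le M$ and $\|P'(x_0)^{-1}P(x_0)\|\le\eta_0$.*

*2°. Condition (2) holds on $S(x_0,\frac52\eta_0)$.*

*3°. $h_0=MB\eta_0<8/25$.*

*Then every sequence of truncated Newton steps from $x_0$ converges at least linearly to a solution of (1).*

**Proof.** Kantorovich's theorem (⁴) gives a solution $x^*$ with

$$\|x^*-x_0\|\le r=\frac{2\eta_0}{1+\sqrt{1-2h_0}} .$$

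By 3°, $r\le\frac54\eta_0$ and $MBr<2/5$. On $S(x^*,r)\subset S(x_0,2r)$ we have $\|P'(x)^{-1}\|\le M/(1-2MBr)$. Thus (9) applies with this bound and $q=MBr/(2-4MBr)<1$. ∎

We have not determined whether $8/25$ can be raised to $1/2$. Nor does Theorem 4 cover method (3) for a derivative that is positive definite but not self-adjoint, a case allowed in (¹). There even (8) fails. For the linear operator with matrix $\left(\begin{smallmatrix}a&-1\\1&1\end{smallmatrix}\right)$ and small $a>0$, method (3) takes the point $(1,0)$ close to $(1,-\frac12)$, so the error increases.

In conclusion, the derivation of (8) does not use the fact that the linear operator is the derivative of $P$. Consider, for example, an equation $Lx=F(x)$, where $L$ is bounded and invertible and $F$ has a Lipschitz constant on $H$ smaller than $\|L^{-1}\|^{-1}$. The successive approximations $Lx_{n+1}=F(x_n)$ still converge from every initial point if each linear solve is replaced by any positive number of the inner iterations of item 3, started at $x_n$.
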